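\documentclass[letterpaper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[tiny]{titlesec}
\usepackage{hyperref}

\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{center}
\textbf{LEVEL STRUCTURE AND SEPARABILITY \\ OF VECTOR-VALUED SPECTRAL ANALYSIS WITH MANY DELAYS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}

Vector-valued Spectral Analysis (VSA) was designed to produce spatiotemporal patterns that do not factor into a temporal and a spatial mode. Yet the only patterns identified so far in the limit of many delays, $Q\to\infty$, do factor, and for anomalies of a mixing system they reduce to the constant. We determine what happens to the remaining patterns, assuming summable cumulants. For the Markov operator $P_Q$ of a Gaussian kernel with fixed bandwidth, $-\log P_Q/\log Q$ converges to an operator with integer spectrum that commutes with the Koopman operator at the sampling interval. Its eigenspaces are explicit: a sample of the signal has weight one, and a local cumulant of order $k$ has weight $k-1$. They exhaust the functions of the local time series, including the continuous spectrum and the Koopman eigenfunctions annihilated by $P_\infty$. When $P_\infty$ has rank one, the leading pattern undergoes a transition at an explicit bandwidth. Below it, the pattern approaches a space spanned by separable Koopman eigenfunctions, and is time independent for a mixing system. Above it, the pattern is a linearly filtered copy of the signal, whose separability is decided by the cross-spectral density at the peak frequency. For homogeneous signals we also treat the variable-bandwidth kernel used in practice, whose leading pattern can be a running mean of local energy.

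\section{Introduction}

Fields generated by chaotic dynamics are often summarized by eigenfunctions of kernel integral operators that compare long stretches of data. Singular spectrum analysis \cite{VG} and its nonlinear counterparts \cite{GM,BCGS} compare sequences of whole snapshots, and return products of a temporal and a spatial mode. Vector-valued Spectral Analysis (VSA), introduced by Giannakis, Ourmazd, Slawinska, and Zhao \cite{GOSZ}, compares instead the time series recorded at individual points. Its operator acts on functions of both state and position, so its eigenfunctions need not factor. This non-separability is the main motivation for the method.

The dynamical interpretation of these algorithms rests on the limit in which the number of delays $Q$ tends to infinity. The integral operators then converge in norm to a compact operator commuting with the Koopman group \cite{DG,GOSZ}. For VSA, this result is in tension with the purpose of the method, because the limit eigenspaces at nonzero eigenvalues are spanned by separable patterns. Moreover, if the system is mixing and the time mean has been removed at each point, the limit has rank one and describes no nonconstant pattern at all. It is stated without proof in \cite[Section~4.3.1]{GOSZ} that patterns drawn from the continuous spectrum will not become separable. We therefore ask: \emph{in what order does VSA arrange the patterns whose eigenvalues tend to zero, and are the leading ones separable?}

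Several earlier results bear on this question. Giannakis \cite{G21} showed that pairs of eigenfunctions of scalar delay kernels give approximate Koopman eigenfunctions, with bounds depending on eigenvalues and gaps whose decay was left undetermined. For covariance kernels, long windows lead to spectral proper orthogonal decomposition (spectral POD) \cite{TSC,FT}. In high-dimensional statistics, El Karoui \cite{EK} showed that kernel matrices linearize. Couillet and Benaych-Georges \cite{CBG} found that, for finite Gaussian mixtures, the quadratic Taylor term creates outlying eigenvalues that detect class covariances. For data on the $d$-dimensional sphere or hypercube, polynomials of degree $n$ carry eigenvalues of order $d^{-n}$ \cite{GMMM,Mis}, and anisotropic Gaussian data are treated in \cite{WL}. We borrow the Taylor expansion of the kernel from these works. The delay vectors of VSA fall outside their models, being non-Gaussian, serially dependent, and distributed as a continuous mixture over positions and quasiperiodic phases.

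Here, we answer the question for signals with summable local cumulants. We show that: a) The spectrum splits into levels of order $Q^{-n}$, $n=0,1,\ldots$, whose spectral projections converge to explicit Koopman-invariant limits, level zero being the one found in \cite{GOSZ}; b) If level zero is trivial, the leading patterns are separable Koopman eigenfunctions below an explicit critical bandwidth; c) Above that bandwidth they are filtered copies of the signal, and remain non-separable if spectral POD has more than one mode at the peak frequencies; and d) The variable-bandwidth kernel of \cite{GOSZ} adds a pattern measuring local energy, for which we give a sharp intermittency criterion.

Section~\ref{secBackground} fixes notation and assumptions. Section~\ref{secLevels} establishes the level structure, and Sections~\ref{secLeading} and~\ref{secVariable} describe the leading patterns for fixed and variable bandwidth, respectively. Solvable examples appear in Section~\ref{secExamples}, followed by conclusions in Section~\ref{secConclusions}. Three appendices contain the technical proofs.

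\section{\label{secBackground}Background}

\subsection{Dynamical system and Koopman operator}

Let $\Phi^t$ be a continuous flow on a compact metric space $X$, such as an attractor, preserving a Borel probability measure $\mu$. We assume that $T=\Phi^{-\tau}$ is ergodic, where $\tau$ is the sampling interval. Outside Section~\ref{secVariable} only $T$ is used, and it may be any ergodic homeomorphism. The spatial domain is a compact metric space $Y$ with a Borel probability measure $\nu$. Put $\Omega=X\times Y$, $\rho=\mu\times\nu$, $H_\Omega=L^2(\rho)$, and $H_Y=L^2(\nu)$. The signal is a continuous function $F:\Omega\to\mathbb R$ with $|F|\le M$, which is not a.e.\ constant. We write
\[
Uf(x,y)=f(Tx,y),\qquad F_q=U^qF .
\]
Bounded functions are identified with multiplication operators, and $fg^*$ denotes the operator $h\mapsto\langle g,h\rangle f$.

Let $E_\alpha$ be the orthogonal projection onto $\ker(U-e^{i\alpha})$. We use three standard facts \cite{EFHN}. First, by ergodicity, each nontrivial eigenspace has the form $z_\alpha\otimes H_Y$, so every Koopman eigenfunction is separable. Second, the projection $\E=\sum_\alpha E_\alpha$ onto the closed span $\cD$ of the eigenfunctions is a conditional expectation. It conditions on the position $y$ and the phases $z_\alpha(x)$; if $T$ is weakly mixing, it is the $\mu$-average at fixed $y$. Third, for real $f\in H_\Omega$ and integer intervals $I$ of growing length,
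\begin{equation}\label{eqWiener}
\frac1{|I|}\sum_{q\in I}U^qf\otimes U^qf\longrightarrow\sum_\alpha E_\alpha f\otimes\overline{E_\alpha f}\qquad\text{in }L^2(\rho\times\rho).
\end{equation}

To quantify separability, we associate with $f\in H_\Omega$ the positive operator $R_f$ on $H_Y$ with kernel $\int f(x,y)\overline{f(x,y')}\,d\mu(x)$. If $\|f\|=1$, its eigenvalues are the POD energies of the pattern $f$, and the squared distance from $f$ to the separable functions is $1-\|R_f\|$. In Hilbert--Schmidt norm, $\|R_f-R_g\|_{\rm HS}\le(\|f\|+\|g\|)\|f-g\|$.

\subsection{Delay kernels and Markov normalization}

Let $I_Q=\{0,\ldots,Q-1\}-\lfloor Q/2\rfloor$, and define the normalized delay vector
\[
a=Q^{-1/2}(F_q)_{q\in I_Q}:\Omega\to\mathbb R^Q,\qquad |a|\le M .
\]
The window in \cite{GOSZ} is $\{0,\ldots,Q-1\}$. Centering it conjugates the operators by a power of $U$, which preserves eigenvalues and shifts each pattern in time. All strong limits below refer to the centered window.

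With primes denoting evaluation at $\omega'$, the Gaussian VSA kernel of bandwidth $\epsilon>0$ is
\begin{equation}\label{eqK}
k_Q(\omega,\omega')=e^{-|a-a'|^2/\epsilon}=w\,e^{\beta\langle a,a'\rangle}\,w',\qquad w=e^{-|a|^2/\epsilon},\quad\beta=2/\epsilon .
\end{equation}
Let $K_Q$ be its integral operator on $H_\Omega$. Following \cite{CL,GOSZ}, the Markov operator $P_Q$ has kernel $k_Q(\omega,\omega')/(l(\omega)r(\omega'))$, where $r=K_Q1$ and $l=K_Q(1/r)$.

Whenever $K_Q=wG_Qw$ for a positive function $w$, we have $r=wr^\circ$ and $l=wl^\circ$, where $r^\circ=G_Qw$ and $l^\circ=G_Q(1/r^\circ)$. Hence $P_Q$ is similar to the self-adjoint operator
\begin{equation}\label{eqSym}
\hat P_Q=u_QP_Qu_Q^{-1}=d_QG_Qd_Q,\qquad u_Q=(l^\circ/r^\circ)^{1/2},\quad d_Q=(l^\circ r^\circ)^{-1/2}.
\end{equation}
Functions of $P_Q$ are defined through this similarity. We denote the positive eigenvalues by $1=\lambda_0>\lambda_1\ge\cdots$. The corresponding eigenfunctions $\phi_j$ are taken real and of unit norm, with the $u_Q\phi_j$ mutually orthogonal. The VSA reconstruction from the eigenvalues exceeding $t$ is $1_{(t,\infty)}(P_Q)F$. Throughout, $\epsilon$ and $\tau$ are fixed, and constants do not depend on $Q$.

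\subsection{\label{secCumulants}Local cumulants}

The \emph{local cumulant} $\kappa(q_1,\ldots,q_k)\in\cD\cap L^\infty$ is the joint cumulant of $F_{q_1},\ldots,F_{q_k}$ with respect to $\E$. Thus $\kappa(q)=\E F_q$ and $\kappa(p,q)=\E(F_pF_q)-\kappa(p)\kappa(q)$. Our mixing assumption of order $k\ge2$ is
\begin{equation}\label{eqC}
c_k:=\sum_{q_2,\ldots,q_k\in\mathbb Z}\|\kappa(0,q_2,\ldots,q_k)\|_\infty<\infty .
\end{equation}
For weakly mixing $T$, this is Brillinger's classical condition \cite{Bri}, imposed uniformly in $y$. In general it also allows a quasiperiodic component.

Condition~\eqref{eqC} holds for all $k$ if the conditional covariance of $F_{q_1}\cdots F_{q_i}$ and $F_{q_{i+1}}\cdots F_{q_k}$, for $q_1\le\cdots\le q_k$, always decays faster than every power of $q_{i+1}-q_i$, uniformly on $\Omega$ and in the other times. Indeed, a cumulant vanishes when its arguments split into two independent groups, so it is controlled by the covariances across the widest gap.

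\section{\label{secLevels}Level structure of the VSA spectrum}

\subsection{Weights of observables}

The operators $P_Q$ see only the space $\cH_\infty\subseteq H_\Omega$ of functions measurable with respect to the local time series $(F_q)_{q\in\mathbb Z}$. We filter this space as follows.

\begin{defn}
A \emph{monomial} is a finite product of samples $F_q$ and local cumulants. Its \emph{weight} is the sum of the weights of its factors, where $F_q$ has weight $1$ and $\kappa(q_1,\ldots,q_k)$ has weight $k-1$. The closed span of the monomials of weight at most $n$ is denoted by $\cH_n$, and the orthogonal projection onto it by $\Pi_n$. We set $\Pi_{-1}=0$.
\end{defn}

Since $\cH_\infty$ reduces $U$, it is invariant under $\E$ and contains all monomials. Polynomials in the bounded variables $F_q$ are dense in it. Hence $\cH_\infty=\overline{\bigcup_n\cH_n}$, and
\[
\mathcal N=\sum_{n\ge0}n\,(\Pi_n-\Pi_{n-1})
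\]
is a self-adjoint operator on $\cH_\infty$, independent of $\epsilon$. If all local cumulants are constant, $\mathcal N$ counts polynomial degree, like the number operator of a Wiener chaos expansion.

\subsection{Convergence in the infinite-delay limit}

\begin{thm}\label{thmLevels}
Suppose that \eqref{eqC} holds for all $k\ge2$, and let $P_Q$ be built from the kernel~\eqref{eqK}.
\begin{enumerate}[(a)]
\item If $n\ge0$ and $t_Q>0$ satisfies $Q^nt_Q\to0$ and $Q^{n+1}t_Q\to\infty$, then $1_{(t_Q,\infty)}(P_Q)\to\Pi_n$ strongly.
\item For every $s>0$, $P_Q^{s/\log Q}$ converges strongly to $e^{-s\mathcal N}$, extended by zero on $\cH_\infty^\perp$.
\item Each $\Pi_n$ commutes with $U$. The space $\cH_n\cap\cD$ is the closed span of the products of local cumulants of weight at most $n$, and has an orthonormal basis of separable Koopman eigenfunctions. The union of these spaces is dense in $\cH_\infty\cap\cD$.
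\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{appLevels}. Claim~(a) says that an observable with $\mathcal Nf=nf$ is asymptotically composed of VSA eigenfunctions whose eigenvalues have exact order $Q^{-n}$. Letting $t_Q\to0$ sufficiently slowly identifies $\cH_0$ with the closure of the range of the norm limit $P_\infty$. That operator therefore retains only functions of the mean field $\E F$ and its time shifts. In contrast, the limit in (b) is injective on $\cH_\infty$, and still commutes with $U$.

Claim~(c) shows that separable patterns are not confined to level zero. In a mixing system, $\cD$ consists of the static maps $\psi(y)$, and VSA orders them by the statistics needed to distinguish spatial points. The map of the local mean appears at level $0$, that of the variance by level $1$, and that of the third cumulant by level $2$.

\section{\label{secLeading}Properties of the leading patterns}

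If $\E F$ is not constant, $P_\infty$ has a second positive eigenvalue, and $\phi_1$ approaches a space spanned by separable eigenfunctions, as shown in \cite{GOSZ}. We now treat the remaining case. Since adding a constant to $F$ does not change the kernel, we assume in this section that $\E F=0$. Then $\Pi_0$ projects onto the constants. We need \eqref{eqC} only for $k=2$ and $k=4$.

\subsection{Power spectra and local covariances}

Two objects compete at level one. The first is the spatially averaged power spectrum,
\[
S(\theta)=\sum_{l\in\mathbb Z}e^{-il\theta}\langle F,F_l\rangle,\qquad S_*=\max S>0,\qquad\Theta=\{\theta\in\mathbb R/2\pi\mathbb Z:S(\theta)=S_*\}.
\]
Define $A_Q:\mathbb C^Q\to\cD^\perp$ by $A_Qv=\sum_{q\in I_Q}v_qF_q$. Then $A_Q^*A_Q$ is the Toeplitz matrix with symbol $S$. By Szeg\H o's theorem \cite{GS}, its eigenvalues lie in $[0,S_*]$, and the fraction exceeding $s$ tends to $|\{S>s\}|/2\pi$ whenever $|\{S=s\}|=0$. In particular, its $j$-th largest eigenvalue tends to $S_*$ for every fixed $j$.

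The second object measures how the autocovariance varies with position and phase:
\[
\Gamma=\sum_{l\in\mathbb Z}\sum_\alpha(E_\alpha\kappa_l^\circ)(E_\alpha\kappa_l^\circ)^*,\qquad\kappa^\circ_l=(I-\Pi_0)\kappa(0,l).
\]
The functions $E_\alpha\kappa(0,l)$ correspond to the cyclic autocovariances of signal processing \cite{GNP}. The operator $\Gamma$ is positive and trace class, commutes with $U$, and vanishes on $\cD^\perp$. Let $\gamma_1\ge\gamma_2\ge\cdots\ge0$ be its eigenvalues. If $T$ is weakly mixing and $S_y$ is the power spectrum at $y$, the kernel of $\Gamma$ is $\int(S_y-S)(S_{y'}-S)\,d\theta/2\pi$.

Let $\hat\Pi_Q$ be the orthogonal projection onto $u_Q$, the top eigenfunction of $\hat P_Q$. The following expansion is proved in Appendix~\ref{appExpansion}.

\begin{prop}\label{propFixed}
As $Q\to\infty$, $u_Q/\|u_Q\|\to1$ uniformly, and
\[
\big\|\beta^{-1}Q(\hat P_Q-\hat\Pi_Q)-L_Q\big\|\to0,\qquad L_Q=A_QA_Q^*+\Gamma/\epsilon .
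\]
\end{prop}

To describe spatial structure, we use the cross-spectral density $\cS(\theta)$, the operator on $H_Y$ with kernel
\begin{equation}\label{eqCross}
\sum_{l\in\mathbb Z}e^{-il\theta}\int_XF_l(x,y)F(x,y')\,d\mu(x).
\end{equation}
In statements involving $\cS$, we also assume that the uniform norms of the terms in \eqref{eqCross} are summable. Then $\cS(\theta)$ is positive, depends continuously on $\theta$ in Hilbert--Schmidt norm, and has trace $S(\theta)$ by Mercer's theorem. Its eigenfunctions are the spectral POD modes at frequency $\theta$.

\subsection{The critical bandwidth}

\begin{thm}\label{thmTransition}
Under the assumptions of this section, the following hold as $Q\to\infty$.
\begin{enumerate}[(a)]
\item For every fixed $j\ge1$, $Q\lambda_j\to(2/\epsilon)\max\{\gamma_j/\epsilon,\,S_*\}$.
\item If $\gamma_j>\epsilon S_*$, the distance from $\phi_j$ to $\ker(\Gamma-\gamma_j)$ tends to zero. This space has a finite basis of separable Koopman eigenfunctions, which are time independent if $T$ is weakly mixing.
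\item Suppose that $\epsilon S_*$ is not an eigenvalue of $\Gamma$. Fix finitely many indices $j$ with $\gamma_j<\epsilon S_*$, and let $\phi$ be any unit vector in the span of the corresponding $\phi_j$. Then $\phi=A_Qv+o(1)$ for filters $v$ whose frequency response concentrates on $\Theta$. The Hilbert--Schmidt distance from $R_\phi$ to the convex hull of $\{\cS(\theta)/S_*:\theta\in\Theta\}$ tends to zero. If $\Theta=\{\pm\theta_*\}$ and $\phi$ is real, then
\[
R_\phi\to\Real\cS(\theta_*)/S_*,
\]
where $\Real$ is applied to the kernel.
\item Let $s>0$ and $|\{S=s\}|=0$. The number of eigenvalues exceeding $2s/(\epsilon Q)$ is $Q|\{S>s\}|/2\pi+o(Q)$. The reconstruction of $F$ from these eigenvalues converges to the output of the ideal temporal filter with pass band $\{S>s\}$.
\end{enumerate}
\end{thm}

\begin{proof}
The two summands of $L_Q$ act on the orthogonal subspaces $\cD^\perp$ and $\cD$. By Szeg\H o's theorem, the $j$-th largest eigenvalue of $L_Q$ tends to $m_j=\max\{\gamma_j/\epsilon,S_*\}$. Proposition~\ref{propFixed} and the min-max principle give (a). Since $u_Q/\|u_Q\|\to1$ uniformly, they also give
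\begin{equation}\label{eqQuasi}
\|(L_Q-m_j)\phi_j\|\to0 .
\end{equation}

In case (b), $m_j>S_*\ge\|A_QA_Q^*\|$, so \eqref{eqQuasi} forces $(I-\E)\phi_j\to0$ and $(\Gamma-\gamma_j)\E\phi_j\to0$. The eigenvalue $\gamma_j$ is isolated, and its eigenspace is finite-dimensional and $U$-invariant. This proves (b).

In case (c), the $\phi_j$ are asymptotically orthonormal, so $(L_Q-S_*)\phi\to0$. As $\Gamma/\epsilon-S_*$ is invertible, $\E\phi\to0$. Thus $\phi-A_Qv\to0$ for $v=S_*^{-1}A_Q^*\phi$. With $\hat v(\theta)=\sum_qv_qe^{iq\theta}$, we have
\[
\int S_*|\hat v|^2\frac{d\theta}{2\pi}=S_*^{-1}\langle\phi,A_QA_Q^*\phi\rangle\to1,\qquad
\int S|\hat v|^2\frac{d\theta}{2\pi}=\|A_Qv\|^2\to1 .
\]
Subtracting shows that every weak limit of $S_*|\hat v|^2d\theta/2\pi$ is a probability measure on $\Theta$. This measure is even if $\phi$ is real. The assertions on $R_\phi$ follow from the identity $R_{A_Qv}=\int\cS|\hat v|^2\,d\theta/2\pi$, since $\cS(\theta)$ and $\cS(-\theta)$ have conjugate kernels.

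The count in (d) follows from Proposition~\ref{propFixed}, the min-max principle, and Szeg\H o's theorem, because $\Gamma/\epsilon$ has finitely many eigenvalues above $s/2$. The operators $A_QA_Q^*$ increase strongly to $\sum_{q\in\mathbb Z}F_qF_q^*$. The isometry $F_q\mapsto e^{iq\theta}$ identifies the closed span of the $F_q$ with $L^2(S\,d\theta/2\pi)$, and there this sum acts as multiplication by $S$. Hence the spectral measure of $F$ for the strong limit of $L_Q$ has no atom at $s$. The spectral projections for $(s,\infty)$, applied to $F$, therefore converge to the element corresponding to $1_{\{S>s\}}$. The top eigenfunction contributes nothing in the limit, since $\hat\Pi_QF\to0$.
\end{proof}

The leading nonconstant pattern thus changes type at
\begin{equation}\label{eqCritical}
\epsilon_c=\gamma_1/S_* .
\end{equation}
This number is positive exactly when some local covariance $\kappa(0,l)$ is nonconstant. For $\epsilon<\epsilon_c$, the pattern $\phi_1$ approaches a span of Koopman eigenfunctions that are orthogonal to the signal and lie in the nullspace of $P_\infty$. For $\epsilon>\epsilon_c$, it approaches the continuous spectral subspace. If in addition $\cS(\theta)$ has rank at least two on $\Theta$, then $\max_\Theta\|\cS(\theta)\|<S_*$, and all the patterns in (c) stay a positive distance away from the separable functions. This proves the assertion in \cite{GOSZ} for the leading patterns, under a rank condition. Some such condition is needed: if $\Theta=\{\pm\theta_*\}$ and $\Real\cS(\theta_*)$ has rank one, (c) shows that $\phi_1$ does become separable.

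\subsection{\label{secSymmetries}Dynamical symmetries}

Suppose that a group acts on $X$ and transitively on $Y$, commutes with the dynamics, preserves $\mu$, and leaves $F$ invariant under the diagonal action. The law of the time series at $y$ is then independent of $y$. If $T$ is also weakly mixing, all local cumulants are constant, and $\epsilon_c=0$. The transition is therefore absent in homogeneous mixing systems. It is present for any mixing system whose local power spectrum varies over the domain.

\section{\label{secVariable}Variable-bandwidth kernels}

The experiments in \cite{GOSZ} use a state-dependent bandwidth. Assume that the derivative $\dot F$ of $F$ along the flow exists and is continuous. Given $p,\epsilon_0>0$, the kernel is
\begin{equation}\label{eqKVar}
k_Q(\omega,\omega')=e^{-s_Qs_Q'|a-a'|^2/\epsilon},\qquad s_Q=(\varrho_Q\upsilon_Q)^p,
\end{equation}
where the density and speed functions are
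\[
\varrho_Q(\omega)=\int_\Omega e^{-|a-a'|^2/\epsilon_0}\,d\rho(\omega'),\qquad\upsilon_Q^2=\frac1Q\sum_{q\in I_Q}U^q\dot F^2 .
\]
We work in the homogeneous setting of Section~\ref{secSymmetries}. Precisely, we assume that $T$ is weakly mixing, that $\int F\,d\rho=0$, and that the process $(U^qF,U^qF^2,U^q\dot F^2)_{q\in\mathbb Z}$ has a law independent of $y$, with absolutely summable joint cumulants of orders two and four. Let $\sigma^2=\int F^2d\rho$ and $\upsilon^2=\int\dot F^2d\rho$, both of which are positive, and set
\[
f=F^2-\sigma^2,\qquad h=p\Big(\frac{\dot F^2-\upsilon^2}{2\upsilon^2}-\frac f{\epsilon_0}\Big),\qquad g=f+\sigma^2h .
\]
In this section $\beta=2s_\infty^2/\epsilon$, where $s_\infty=(\upsilon e^{-2\sigma^2/\epsilon_0})^p$. A tilde denotes the normalized running sum, $\tilde g=Q^{-1/2}\sum_{q\in I_Q}U^qg$.

Although $s_Q$ tends to the constant $s_\infty$, its fluctuations contribute at level one. We prove the following in Appendix~\ref{appExpansion}.

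\begin{prop}\label{propVariable}
For the kernel \eqref{eqKVar}, the conclusions of Proposition~\ref{propFixed} hold with $L_Q=A_QA_Q^*-\frac12(\tilde g\tilde h^*+\tilde h\tilde g^*)$.
\end{prop}

With $(f_1,f_2,f_3)=(F,g,h)$, define the $3\times3$ matrices
\[
\Sigma_{ik}=\sum_{l\in\mathbb Z}\langle f_i,U^lf_k\rangle,\qquad
\mathsf J=\begin{pmatrix}1&0&0\\0&0&-1/2\\0&-1/2&0\end{pmatrix}.
\]
Let $\eta_+$ and $\eta_-$ be the largest and smallest eigenvalues of $\Sigma^{1/2}\mathsf J\Sigma^{1/2}$. Note that $\eta_-\le0$, with strict inequality if $\Sigma$ is nonsingular.

\begin{thm}\label{thmVariable}
Under the assumptions of this section,
\[
Q\lambda_1\to\beta\max\{\eta_+,S_*\},\qquad Q\lambda_j\to\beta S_*\quad(j\ge2),\qquad Q\min\spec P_Q\to\beta\eta_- .
\]
If $\eta_+>S_*$, then $\phi_1=\pm(v_1\tilde F+v_2\tilde g+v_3\tilde h)+o(1)$, where $v\in\mathbb R^3$ satisfies $\mathsf J\Sigma v=\eta_+v$ and $v^\top\Sigma v=1$.
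\end{thm}

\begin{proof}
Define $Z_Q:\mathbb C^3\to H_\Omega$ by $Z_Qv=\sum_iv_i\tilde f_i$. Let $\mathbf e=Q^{-1/2}(1,\ldots,1)$ and $A'_Q=A_Q(I-\mathbf e\mathbf e^*)$. Since $A_Q\mathbf e=\tilde F$,
\[
L_Q=A'_QA_Q'^*+Z_Q\mathsf JZ_Q^* .
\]
Summability of the covariances gives $Z_Q^*Z_Q\to\Sigma$ and $|A_Q^*\tilde f_i-\Sigma_{1i}\mathbf e|\to0$. Hence $\|A_Q'^*Z_Q\|\to0$.

Composing $Z_Q$ with the projection onto the range of $\Sigma$ changes it by $o(1)$, and on that range $Z_Q$ is bounded below for large $Q$. So the projection $\Pi'$ onto the image of that range under $Z_Q$ satisfies $\|\Pi'A'_Q\|\to0$. Up to $o(1)$, the operator $L_Q$ is therefore the orthogonal sum of $(I-\Pi')A'_QA_Q'^*(I-\Pi')$ and $\Pi'Z_Q\mathsf JZ_Q^*\Pi'$.

The first summand has spectrum in $[0,S_*]$ and differs from $A_QA_Q^*$ by an operator of bounded rank. Each of its leading eigenvalues thus tends to $S_*$. The eigenvalues of the second converge, apart from zeros, to those of $\Sigma^{1/2}\mathsf J\Sigma^{1/2}$. Finally, $L_Q-A_QA_Q^*$ has at most one positive eigenvalue, so the second eigenvalue of $L_Q$ is at most $S_*$. These facts and Proposition~\ref{propVariable} give the three limits.

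If $\eta_+>S_*$, the top eigenvalue of $L_Q$ is simple and uniformly isolated for large $Q$. The last claim follows from $\|Z_Qv\|\to1$ and $(L_Q-\eta_+)Z_Qv\to0$.
\end{proof}

The condition $\eta_+>S_*$ does not involve $\epsilon$. For sign-symmetric signals it leads to a simple criterion.

\begin{cor}\label{corIntermittency}
Suppose also that the law of $(U^qF,U^q\dot F^2)_q$ is invariant under $F\mapsto-F$. There exist $p,\epsilon_0>0$ for which $\eta_+>S_*$ if and only if
\begin{equation}\label{eqIntermittency}
\Sigma_f:=\sum_{l\in\mathbb Z}\langle f,U^lf\rangle>4\sigma^2S_* .
\end{equation}
For such parameters, $\phi_1$ is asymptotically a running sum of a combination of $F^2-\sigma^2$ and $\dot F^2-\upsilon^2$.
\end{cor}

\begin{proof}
By symmetry, $\Sigma_{12}=\Sigma_{13}=0$. The eigenvalues of $\mathsf J\Sigma$ are then $\Sigma_{11}=S(0)\le S_*$ and $\frac12(-\Sigma_{23}\pm\sqrt{\Sigma_{22}\Sigma_{33}})$, and $v_1=0$ if $\eta_+>S_*$. Since $f=g-\sigma^2h$,
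\[
\Sigma_f=\Sigma_{22}+\sigma^4\Sigma_{33}-2\sigma^2\Sigma_{23}\ge4\sigma^2\cdot\tfrac12\big(\sqrt{\Sigma_{22}\Sigma_{33}}-\Sigma_{23}\big),
\]
which proves necessity. Equality holds if $\Sigma_{22}=\sigma^4\Sigma_{33}$. We have $\Sigma_{22}-\sigma^4\Sigma_{33}=\Sigma_f+2\sigma^2p(c-\Sigma_f/\epsilon_0)$, with $c$ independent of $p$ and $\epsilon_0$. If $\Sigma_f>0$, this vanishes for small $\epsilon_0$ and a suitable $p>0$, which proves sufficiency.
\end{proof}

Inequality~\eqref{eqIntermittency} is a condition of intermittency. Indeed, $\Sigma_f=2\int S^2d\theta/2\pi+\sum_l\kappa(0,0,l,l)$, and the first term is at most $2\sigma^2S_*$. A signal with Gaussian fourth moments therefore never satisfies it. For independent samples, it says that the kurtosis exceeds five.

\section{\label{secExamples}Application to hyperbolic toral dynamics}

Let $T$ be the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $X=(\mathbb R/2\pi\mathbb Z)^2$, and let $Y=\mathbb R/2\pi\mathbb Z$, both with Haar measure. The signals below are trigonometric polynomials in $x$, and they satisfy \eqref{eqC} for all $k$. To see this, center a long gap at time zero. The wavevectors of a product of samples on one side have small stable components, and those on the other side have small unstable components. Two such integer vectors can cancel only if both vanish. The covariances of Section~\ref{secCumulants} are thus zero for long gaps.

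\subsection{Spatially varying variance}

Fix $0<m<1$, and take
\[
F(x,y)=\sqrt{2(1+m\cos y)}\,\cos(x_1-y).
\]
Here $\E F=0$, $\kappa(0,0)=1+m\cos y$, and $\kappa(0,l)=0$ for $l\neq0$. Thus $S\equiv1$, $\Gamma$ has rank one, and $\epsilon_c=m^2/2$. For $\epsilon<m^2/2$, the leading pattern converges, up to sign, to the static map $\sqrt2\cos y$. The operator $\cS(\theta)$ is independent of $\theta$, with nonzero eigenvalues $1/2$ and $1/2$. So for $\epsilon>m^2/2$, the distance from $\phi_1$ to the separable functions tends to $1/\sqrt2$.

\subsection{A hidden traveling wave}

Adjoin to $T$ an irrational rotation of an angle $\vartheta$, and replace $\cos y$ under the square root by $\cos(\vartheta-y)$. The signal is now white noise at every point, and its projection onto every Koopman eigenfunction vanishes. Nevertheless, $\gamma_1=\gamma_2=m^2/4$ and $\gamma_3=0$. For $\epsilon<m^2/4$, the span of $\phi_1$ and $\phi_2$ converges to that of the Koopman eigenfunctions $e^{\pm i(\vartheta-y)}$, with $\lambda_1\sim\lambda_2\sim m^2/(2\epsilon^2Q)$.

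\subsection{A static pattern at level two}

On the original torus, take $F(x,y)=\cos x_1+\cos(2x_1+y)$. The local means and covariances are constant, so $\cH_1$ is spanned by $1$ and the $F_q$. On the other hand, $\kappa(0,0,0)=\frac34\cos y$. The pattern $\cos y$ therefore lies in $\cH_2\ominus\cH_1$, and VSA resolves it at eigenvalues of exact order $Q^{-2}$.

\section{\label{secConclusions}Conclusions}

Under summability of local cumulants, the patterns lost in the norm limit of VSA are recovered on a logarithmic scale. There they form integer levels, invariant under the Koopman operator at the sampling interval and determined by the local statistics of the signal. Non-separability of the leading pattern depends on the bandwidth. It is lost below the value \eqref{eqCritical}, and above that value it is governed by spectral POD. In either regime, reconstructing a fixed frequency band takes a number of modes proportional to $Q$.

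Our results concern the operators obtained after the large-data limit. They do not identify the leading eigenfunction at $\epsilon=\epsilon_c$, and for variable bandwidth they cover only the first level of homogeneous systems. We do not know whether the mixing assumptions hold for the Kuramoto--Sivashinsky equation. The experiment in \cite{GOSZ} at domain size $94$ found a leading pattern that explains very little variance, followed by traveling waves. This resembles the case $\eta_+>S_*$ of Theorem~\ref{thmVariable}, but we have not tested that interpretation.

\appendix

\section{\label{appMoments}Feature maps and moment estimates}

For a bounded measurable map $V$ from $\Omega$ to a separable real Hilbert space, let $B_V$ be the operator $v\mapsto\langle V(\cdot),v\rangle$ from the complexified space to $H_\Omega$. Put $[V]=\|B_V\|$. The integral operator with kernel $\langle V,V'\rangle$ is $B_VB_V^*$. The seminorm $[\,\cdot\,]$ is unchanged by permutations of tensor factors, and
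\begin{equation}\label{eqSchur}
[V]\le\|V\|_{L^2},\qquad[V\otimes W]\le[V]\,\|W\|_\infty .
\end{equation}
For the second inequality, expand $W$ in an orthonormal basis to get
\[
|B_{V\otimes W}^*f|^2=\sum_i|B_V^*(W_if)|^2\le[V]^2\sum_i\|W_if\|^2\le[V]^2\|W\|_\infty^2\|f\|^2 .
\]

Let $b=a-\E a$, so that $|b|\le2M$. For $k\geq2$, let $\mathsf K_k=Q^{-k/2}(\kappa(\mathbf q))_{\mathbf q\in I_Q^k}$.

\begin{lem}\label{lemWick}
Assume \eqref{eqC}. For each $j$, the tensor $b^{\otimes j}$ is a sum of a bounded number of terms which, up to permutation of indices, have the form
\begin{equation}\label{eqTerm}
\mathsf W_i\otimes\mathsf K_{k_1}\otimes\cdots\otimes\mathsf K_{k_r},\qquad i+k_1+\cdots+k_r=j,\quad k_l\ge2 .
\end{equation}
The components of $\mathsf W_i$ are linear combinations of monomials of weight at most $i$, and
\[
[\mathsf W_i]=O(Q^{-i/2}),\qquad\|\mathsf K_k\|_\infty=O(Q^{-(k-1)/2}).
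\]
Moreover, $\mathsf W_0=1$, $\mathsf W_1=b$, and $\mathsf W_2=b^{\otimes2}-\mathsf K_2$. The estimates for these and for $\mathsf K_2$ use \eqref{eqC} only at orders two and four.
\end{lem}

\begin{proof}
We use Wick products \cite{GiSu,LM} relative to $\E$. Given bounded real variables $\xi_1,\ldots,\xi_j$, let $\Lambda(t)=\log\E e^{t\cdot\xi}$. For a set $J$ of indices, define ${:}\xi_J{:}$ by applying $\prod_{i\in J}\partial_{t_i}$ to $e^{t\cdot\xi-\Lambda(t)}$ at $t=0$. Write $\kappa_B$ for the joint cumulant of $(\xi_i)_{i\in B}$. Differentiating $e^{t\cdot\xi}=e^{t\cdot\xi-\Lambda(t)}e^{\Lambda(t)}$ gives
\begin{equation}\label{eqWick1}
\xi_1\cdots\xi_j=\sum_J{:}\xi_J{:}\sum_\pi\prod_{B\in\pi}\kappa_B,
\end{equation}
where $\pi$ runs over the partitions of the complement of $J$. The conditional expectation of a product of two generating functions is $e^{\Lambda(t+t')-\Lambda(t)-\Lambda(t')}$. Hence, for disjoint $J$ and $J'$,
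\begin{equation}\label{eqWick2}
\E\big({:}\xi_J{:}\;{:}\xi_{J'}{:}\big)=\sum_\pi\prod_{B\in\pi}\kappa_B,
\end{equation}
where $\pi$ now runs over the partitions of $J\cup J'$ all of whose blocks meet both $J$ and $J'$.

Apply this to the variables $F_q-\E F_q$, with repetitions allowed. Their first cumulants vanish, and their higher cumulants are those of the $F_q$. Let $\mathsf W_i$ be $Q^{-i/2}$ times the array of their Wick products indexed by $I_Q^i$. Then \eqref{eqWick1} yields \eqref{eqTerm}. By definition, a Wick product is a signed sum of products of variables and cumulants in which each index is used once. This gives the assertion on weights.

The entries of the symmetric matrix $Q^iB_{\mathsf W_i}^*B_{\mathsf W_i}$ are the integrals of \eqref{eqWick2}. Fixing a row fixes at least one time in every block. By stationarity, the absolute row sums are therefore at most $\sum_\pi\prod_{B\in\pi}c_{|B|}$, and this bounds the norm of the matrix. For $i\le2$, only blocks of sizes two and four occur. Finally, $|\mathsf K_k|^2\le Q^{1-k}c_k^2$.
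\end{proof}

\section{\label{appLevels}Proof of Theorem~\ref{thmLevels}}

Let $\Psi=\bigoplus_{k\ge0}(\beta^k/k!)^{1/2}a^{\otimes k}$ and $B_Q=B_\Psi$. The operator $G_Q$ with kernel $e^{\beta\langle a,a'\rangle}$ equals $B_QB_Q^*$. The first two lemmas compare $\cH_n$ with the images under $B_Q$ of vectors of norm $O(Q^{n/2})$. The third handles the Markov normalization.

\subsection{Estimates for the feature map}

\begin{lem}\label{lemUpper}
For every $n\ge0$, $\|(I-\Pi_n)B_Q\|=O(Q^{-(n+1)/2})$.
\end{lem}

\begin{proof}
The term \eqref{eqTerm} has components in $\cH_c$, where $c=i+\sum_l(k_l-1)\ge j/2$. By \eqref{eqSchur}, its seminorm is $O(Q^{-c/2})$. For $j\le2n+2$, write $b^{\otimes j}=V_j'+V_j''$, where $V'_j$ collects the terms with $c\le n$. Then $V'_{2n+2}=0$. For $j>2n+2$, put $V'_j=0$ and $V''_j=b^{\otimes j}$, and apply \eqref{eqSchur} to $b^{\otimes(2n+2)}\otimes b^{\otimes(j-2n-2)}$. We obtain
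\[
[V_j'']\le C(2M)^jQ^{-(n+1)/2}\qquad\text{for all }j\ge0,
\]
with $C$ independent of $j$.

Now expand $a^{\otimes k}=(b+\E a)^{\otimes k}$. The components of $\E a$ have weight zero, so those of $V_j'\otimes(\E a)^{\otimes(k-j)}$ lie in $\cH_n$. Since $|\E a|\le M$,
\[
\|(I-\Pi_n)B_{a^{\otimes k}}\|\le\sum_{j=0}^k\binom kj[V_j'']M^{k-j}\le C(3M)^kQ^{-(n+1)/2}.
\]
Squaring, multiplying by $\beta^k/k!$, and summing over $k$ proves the lemma.
\end{proof}

Let $\cA_n$ be the space of $L^2$ limits of uniformly bounded sequences $f_Q=\sum_{k=0}^K\langle a^{\otimes k},v_{Q,k}\rangle$, where $K$ is independent of $Q$ and $|v_{Q,k}|=O(Q^{n/2})$. Each such $f_Q$ equals $B_Qv_Q$ for some $v_Q$ with $|v_Q|^2=O(Q^n)$.

\begin{lem}\label{lemLower}
For every $n\geq0$, $\cH_n\subseteq\overline{\cA_n}$.
\end{lem}

\begin{proof}
Taking tensor products of coefficients shows that $\cA_n\cA_m\subseteq\cA_{n+m}$. Let $f\in\overline{\cA_n}$ and $g\in\overline{\cA_m}$ be bounded. Since the elements of $\cA_m$ are bounded, $f\cA_m\subseteq\overline{\cA_{n+m}}$. Since $f$ is bounded, it follows that $fg\in\overline{\cA_{n+m}}$. It thus suffices to treat the individual factors of a monomial. Clearly $1\in\cA_0$ and $F_q\in\cA_1$.

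For $g=F_{q_1}\cdots F_{q_k}$, consider $Q^{-1}\sum_te^{-i\alpha t}U^tg$, summed over the $Q-O(1)$ integers $t$ for which all $q_i+t$ lie in $I_Q$. These functions are bounded by $M^k$, and converge to $E_\alpha g$ by the mean ergodic theorem. Their coefficient tensors have at most $Q$ nonzero entries, each of modulus $Q^{k/2-1}$. Hence $E_\alpha g\in\cA_{k-1}$, and so $\E g\in\overline{\cA_{k-1}}\cap L^\infty$.

A local cumulant of order $k$ is a linear combination of products of such moments, of orders $k_l\geq1$ with $\sum_lk_l=k$. As $\sum_l(k_l-1)\le k-1$, it lies in $\overline{\cA_{k-1}}$.
\end{proof}

\begin{lem}\label{lemNormalization}
The multiplication operators $d_Q^{\pm1}$ and $u_Q^{\pm1}$ are uniformly bounded. They converge strongly to multiplication operators $d_\infty^{\pm1}$ and $u_\infty^{\pm1}$ that commute with every $\Pi_n$.
\end{lem}

\begin{proof}
Let $\mathcal M$ be the $\sigma$-algebra generated by the functions $\kappa(q)$. Polynomials in these functions have weight zero and are dense in $L^2(\mathcal M)$. Since monomials are bounded, multiplication by a real element of $L^\infty(\mathcal M)$ preserves $\cH_n$. Being self-adjoint, it commutes with $\Pi_n$.

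By the mean ergodic theorem, $|a|^2$ converges in $L^2(\rho)$ and $\langle a,a'\rangle$ converges in $L^2(\rho\times\rho)$. The second limit is $\mathcal M\otimes\mathcal M$-measurable, because
\[
\|\langle a,a'\rangle-\langle\E a,(\E a)'\rangle\|_{L^2}\le2M[b]\to0 .
\]
The function $w$ and the kernel of $G_Q$ are bounded above and away from zero, uniformly in $Q$. The same then holds for $r^\circ=G_Qw$ and $l^\circ=G_Q(1/r^\circ)$, and both converge in $L^2$ to $\mathcal M$-measurable functions. Bounded convergence in measure implies strong convergence of multiplication operators, so the claim follows from \eqref{eqSym}.
\end{proof}

\subsection{Proof of Claim (a)}

Let $\mathcal E_Q=1_{(t_Q,\infty)}(\hat P_Q)$, and recall that $\hat P_Q=(d_QB_Q)(d_QB_Q)^*$.

For $f\in\cA_n$, choose $v_Q$ with $B_Qv_Q\to f$ and $|v_Q|^2=O(Q^n)$. Then $d_QB_Qv_Q\to d_\infty f$, and
\[
\|(I-\mathcal E_Q)d_QB_Qv_Q\|^2\le t_Q|v_Q|^2\to0 .
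\]
By Lemmas~\ref{lemLower} and~\ref{lemNormalization}, $\mathcal E_Q$ converges strongly to the identity on $d_\infty\cH_n=\cH_n$.

Next, let $g\perp\cH_n$, and put $v_Q=B_Q^*d_Q\hat P_Q^{-1}\mathcal E_Qg$, with the inverse taken on the range of $\mathcal E_Q$. Then $|v_Q|^2\le\|g\|^2/t_Q$, and $h_Q=B_Qv_Q=d_Q^{-1}\mathcal E_Qg$ is bounded in $H_\Omega$. Lemma~\ref{lemUpper} and $Q^{n+1}t_Q\to\infty$ give $(I-\Pi_n)h_Q\to0$. Since $d_\infty g\perp\cH_n$,
\[
\|\mathcal E_Qg\|^2=\langle d_Qg,h_Q\rangle=\langle d_\infty g,(I-\Pi_n)h_Q\rangle+o(1)\to0 .
\]
Thus $\mathcal E_Q\to\Pi_n$ strongly. By Lemma~\ref{lemNormalization}, so does $u_Q^{-1}\mathcal E_Qu_Q=1_{(t_Q,\infty)}(P_Q)$.

\subsection{Proof of Claims (b) and (c)}

We have $0\le\hat P_Q\le I$. Let $f$ lie in the range of $\Pi_n-\Pi_{n-1}$, and let $0<\delta<1$. By the preceding argument, the spectral measure of $f$ for $\hat P_Q$ concentrates on $(Q^{-n-\delta},Q^{-n+\delta}]$. As $\delta$ is arbitrary, $\hat P_Q^{s/\log Q}f\to e^{-sn}f$. Such vectors span a dense subspace of $\cH_\infty$, and $\hat P_Q$ vanishes on $\cH_\infty^\perp$. Conjugating by $u_Q$ proves (b).

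The operator $U$ permutes the monomials of each weight. So $\Pi_n$ commutes with $U$, and hence with every $E_\alpha$ and with $\E$. It follows that $\cH_n\cap\cD=\E\cH_n=\bigoplus_\alpha E_\alpha\cH_n$, and that the union of these spaces is dense in $\E\cH_\infty=\cH_\infty\cap\cD$. By the moment-cumulant formula, $\E$ maps a monomial to a sum of products of local cumulants of no greater weight. This proves (c). \qed

\section{\label{appExpansion}Norm expansions at level one}

Throughout this appendix, $\E F=0$ and \eqref{eqC} holds for $k=2,4$. In particular, $b=a$. We write $\Pi^\perp=I-\Pi_0$.

\subsection{A common expansion}

\begin{lem}\label{lemExpansion}
Let $\chi$, $\delta$, and $\log w$ be real functions on $\Omega$, depending on $Q$ and uniformly bounded, with $\|\chi\|_{L^4}+\|\delta\|_{L^4}=O(Q^{-1/2})$. Suppose that $K_Q=wG_Qw$, where, for a fixed $\beta>0$, $G_Q$ has kernel
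\begin{equation}\label{eqGeneral}
\exp\Big(\beta(1+\delta)(1+\delta')\langle a,a'\rangle-\tfrac\beta2(\chi\delta'+\delta\chi')\Big).
\end{equation}
Then $u_Q/\|u_Q\|\to1$ uniformly, and in operator norm
\[
\beta^{-1}Q(\hat P_Q-\hat\Pi_Q)=A_QA_Q^*+\tfrac\beta2\Gamma-\tfrac Q2\Pi^\perp(\chi\delta^*+\delta\chi^*)\Pi^\perp+o(1).
\]
\end{lem}

\begin{proof}
The kernel \eqref{eqGeneral} equals $\exp(\beta\langle V,\mathsf J_QV'\rangle)$, where
\[
V=((1+\delta)a,\chi,\delta),\qquad\mathsf J_Q=I\oplus\begin{pmatrix}0&-1/2\\-1/2&0\end{pmatrix},\qquad\|\mathsf J_Q\|=1 .
\]
Write $V=(a,0,0)+V_1$. Then $|V_1|\le C\zeta$ with $\zeta=|\chi|+|\delta|$, so $[V]=O(Q^{-1/2})$ and $[V_1\otimes V_1]\le C\|\zeta\|_{L^4}^2=O(Q^{-1})$. Splitting according to whether $\zeta\le t$, with $t=Q^{-1/4}$, and using \eqref{eqSchur}, we find
\[
[\delta a]+[a\otimes V_1]\le Ct[a]+Ct^{-1}\|\zeta\|_{L^4}^2=O(Q^{-3/4}).
\]
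Lemma~\ref{lemWick} now gives $[V^{\otimes2}-\mathsf K_2]=O(Q^{-3/4})$, and therefore
\[
[V^{\otimes3}]\le[V^{\otimes2}-\mathsf K_2]\,\|V\|_\infty+[V]\,\|\mathsf K_2\|_\infty=O(Q^{-3/4}).
\]
By \eqref{eqSchur}, $[V^{\otimes k}]\le C^kQ^{-3/4}$ for all $k\ge3$. Inserting these bounds in $G_Q=\sum_k(\beta^k/k!)B_{V^{\otimes k}}\mathsf J_Q^{\otimes k}B_{V^{\otimes k}}^*$ yields
\begin{equation}\label{eqG}
G^\circ:=G_Q-\Pi_0=\frac\beta QA_QA_Q^*-\frac\beta2(\chi\delta^*+\delta\chi^*)+\frac{\beta^2}2B_{\mathsf K_2}B_{\mathsf K_2}^*+O(Q^{-5/4}).
\end{equation}
In particular, $\|G^\circ\|=O(Q^{-1})$.

The kernel of $QB_{\mathsf K_2}B_{\mathsf K_2}^*$ is
\[
\sum_{l\in\mathbb Z}\frac1Q\sum_{q:\ q,\,q+l\in I_Q}U^q\kappa(0,l)\otimes U^q\kappa(0,l).
\]
The $l$-th term has $L^2$ norm at most $\|\kappa(0,l)\|^2$, which is summable. By \eqref{eqWiener} and dominated convergence,
\begin{equation}\label{eqGammaLimit}
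\|Q\,\Pi^\perp B_{\mathsf K_2}B_{\mathsf K_2}^*\Pi^\perp-\Gamma\|\to0 .
\end{equation}

It remains to normalize. The kernel of $G^\circ$ is bounded in modulus by $C|\langle V,\mathsf J_QV'\rangle|$. Hence $\|G^\circ\|_{L^2\to L^\infty}\le C\|V\|_\infty[V]=O(Q^{-1/2})$. Multiplying $w$ by a constant changes neither $\hat P_Q$ nor $u_Q/\|u_Q\|$, so we may take $\int w\,d\rho=1$. Then $r^\circ$, $l^\circ$, $d_Q$, and $u_Q$ all equal $1+O(Q^{-1/2})$ uniformly, and $\|\hat\Pi_Q-\Pi_0\|=O(Q^{-1/2})$.

By \eqref{eqSym}, $\hat P_Q$ is the sum of the rank-one operator $d_Qd_Q^*$ and $d_QG^\circ d_Q$. The identity $\hat P_Qu_Q=u_Q$ gives $u_Q=\langle d_Q,u_Q\rangle d_Q+O(Q^{-1})$ in $H_\Omega$. So the function $d_Q$ lies within $O(Q^{-1})$ of the range of $\hat\Pi_Q$, and
\[
\hat P_Q-\hat\Pi_Q=(I-\hat\Pi_Q)\hat P_Q(I-\hat\Pi_Q)=\Pi^\perp G^\circ\Pi^\perp+O(Q^{-3/2}).
\]
The lemma follows from \eqref{eqG} and \eqref{eqGammaLimit}.
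\end{proof}

Proposition~\ref{propFixed} is the case $\chi=\delta=0$, $\beta=2/\epsilon$.

\subsection{Proof of Proposition~\ref{propVariable}}

Here the local cumulants are constant, so $\Gamma=0$. Let $\Delta=\big||a|^2-\sigma^2\big|+|\upsilon_Q^2-\upsilon^2|$. Summability of the second and fourth cumulants gives $\|\Delta\|_{L^4}=O(Q^{-1/2})$.

Put $w_0=e^{-|a|^2/\epsilon_0}$, so that $\varrho_Q=w_0\int w_0'e^{2\langle a,a'\rangle/\epsilon_0}d\rho(\omega')$. We expand the exponential to first order. The constant term is $\int w_0\,d\rho=e^{-\sigma^2/\epsilon_0}+O(Q^{-1})$. Since $\int a\,d\rho=0$, the linear term is bounded by $C[a]\,\|w_0-e^{-\sigma^2/\epsilon_0}\|=O(Q^{-1})$. The remainder is bounded by $C[a]^2=O(Q^{-1})$. Thus, uniformly on $\Omega$,
\[
s_Q=s_\infty\,e^{-p(|a|^2-\sigma^2)/\epsilon_0}\,(\upsilon_Q^2/\upsilon^2)^{p/2}\,(1+O(Q^{-1})).
\]

Define $\delta=s_Q/s_\infty-1$ and $\chi=(1+\delta)|a|^2-\sigma^2$. The function $t\mapsto t^{p/2}$ is smooth near $1$ and bounded on bounded subsets of $[0,\infty)$. Taylor's theorem therefore gives the pointwise estimates
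\[
\delta=Q^{-1/2}\tilde h+O(\Delta^2+Q^{-1}),\qquad\chi=Q^{-1/2}\tilde g+O(\Delta^2+Q^{-1}).
\]
It follows that $\delta$ and $\chi$ are uniformly bounded, with $L^4$ norms $O(Q^{-1/2})$. Moreover, $Q^{1/2}\delta-\tilde h$ and $Q^{1/2}\chi-\tilde g$ tend to zero in $L^2$.

Finally, the identity
\[
(1+\delta)(1+\delta')(|a|^2+|a'|^2)=(\sigma^2+\chi)(1+\delta')+(\sigma^2+\chi')(1+\delta)
\]
shows that the kernel \eqref{eqKVar} has the form required by Lemma~\ref{lemExpansion}, with $\beta=2s_\infty^2/\epsilon$ and $w=\exp(-\frac\beta2(\sigma^2+\chi+\sigma^2\delta))$. Since $\tilde g$ and $\tilde h$ have mean zero and bounded norms, the proposition follows. \qed

\end{document}
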